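# Pointwise Intervals Suffice: Randomized UCB for Kernel Reinforcement Learning and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that randomizing upper confidence bounds reduces exploration in a Markov decision process to pointwise confidence intervals for i.i.d. regression. Our meta-algorithm, RandUCB-VI, accepts any method that produces such intervals, and its regret preserves their rate. For kernel MDPs with i.i.d. initial states, it runs in polynomial time and has regret $\widetilde O(\mathrm{poly}(H)\sqrt{\gamma_T T})$ for *every* kernel. Here $T$ is the number of episodes, $H$ the horizon and $\gamma_T$ the information gain, and the number of actions enters only through logarithms. This settles the dependence on $T$ in an open problem of Vakili (2024). For linear MDPs, the bound is $\widetilde O(\mathrm{poly}(H)\sqrt{dT})$ for all $T$. More generally, for every symmetric convex function class that contains the rewards and Bellman backups, we determine the minimax regret up to logarithms and a polynomial in $H$, and we show that RandUCB-VI attains it.

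## 1 Introduction

In *episodic reinforcement learning* (RL), an agent takes $H$ actions per episode in an unknown Markov decision process (MDP). Its *regret* is the reward it loses over $T$ episodes relative to an optimal policy. Bandits are the case $H=1$.

When there are many states, the agent must generalize. In a *linear MDP*, rewards and conditional expectations are linear in known $d$-dimensional features. In a *kernel MDP*, they lie in a reproducing kernel Hilbert space (RKHS), and the role of $d$ is played by the information gain $\gamma_T$. Since $\gamma_T$ often grows as a power of $T$, every superfluous factor of the dimension worsens the exponent of $T$.

### 1.1 Optimistic exploration strategies

Optimistic algorithms need confidence intervals that remain valid for adaptively collected data (Abbasi-Yadkori et al., 2011). These are about $\sqrt d$ times wider than intervals for independent data. In bandits, elimination schemes restore independence and attain $\widetilde O(\sqrt{dT})$ or $\widetilde O(\sqrt{\gamma_TT})$ regret, up to logarithms in the number of actions (Auer, 2002; Valko et al., 2013).

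In RL, the regression targets depend on the data as well. For linear MDPs, the bound of Jin et al. (2020) was improved to $\widetilde O(d\sqrt{H^3T})$ plus terms of higher degree in $d$ (Agarwal et al., 2023; He et al., 2023). The matching lower bound uses exponentially many actions (Zhou et al., 2021). For general kernels, the bound of Yang et al. (2020) is at least $\gamma_T\sqrt T$, which is vacuous once $\gamma_T\ge\sqrt T$.

Vakili (2024) asked whether sublinear, and indeed order-optimal, regret is possible in kernel MDPs. Optimal rates are available for particular families. Vakili and Olkhovskaya (2023) partition the domain under a Matérn-type spectral condition, and Hu and Simchi-Levi (2026) treat Sobolev kernels. Kayal et al. (2025) study reward-free sample complexity under spectral assumptions.

For general function classes, the bounds for optimism multiply an eluder dimension by a metric entropy (Russo and Van Roy, 2013; Wang et al., 2020). The decision-estimation coefficient characterizes convex model classes up to the logarithm of the number of decisions (Foster et al., 2022). In RL a decision is a whole policy, so this logarithm can be as large as the dimension.

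### 1.2 Randomized exploration strategies

Standard analyses of Thompson sampling and randomized value iteration lose further factors of the dimension (Agrawal and Goyal, 2013; Zanette et al., 2020). Gopalan (2026) removes this loss for linear bandits with a fixed action set. Inverse gap weighting reduces contextual bandits to i.i.d. regression, at a cost polynomial in the number of actions (Simchi-Levi and Xu, 2022). Optimistic softmax policy iteration learns MDPs from on-policy batches, but at a rate slower than $\sqrt T$ (Liu et al., 2023).

Our starting point is RandUCB (Vaswani et al., 2020), which multiplies each confidence width by a discrete random variable. Its authors proved that this retains the guarantees of UCB in multi-armed, linear and generalized linear bandits. They proposed it as a general remedy for conservative intervals, with tree search among the possible applications. Their analysis, however, still relies on the intervals of UCB and yields the same rates.

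## 2 Our Contribution

We prove that random multipliers make the narrower, i.i.d. intervals sufficient, even in MDPs.

In Section 3, we describe RandUCB-VI and bound its regret by the average width of any pointwise interval method (Theorem 1). The bound involves no covering number or eluder dimension.

In Section 4, we use kernel ridge regression to obtain regret $\widetilde O(\mathrm{poly}(H)\sqrt{d_TT})$, where $d_T\le2\gamma_T$ is the effective dimension. We give a matching lower bound for every kernel (Theorem 2). To our knowledge, this is the first optimal rate for kernel MDPs that needs no spectral or geometric assumption.

In Section 5, we treat an arbitrary symmetric convex class. A single quantity, the *total width* $W_T$, determines the minimax regret up to logarithms and a polynomial in $H$ (Theorem 3).

The main tool is a stability lemma. Changing every index by a small fraction of its own uncertainty changes the law of the whole trajectory by only a constant factor, up to a negligible additive term. Data from one policy therefore serve all nearby policies, and $\widetilde O(H^2)$ distinct policies suffice in any dimension.

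## 3 The RandUCB-VI Meta-Algorithm

Consider an MDP with state space $\mathcal X$ and $A$ actions, played for $T\ge2$ episodes. Initial states are i.i.d. At step $h\le H$, a pair $z=(x,a)$ yields a reward $R_h\in[-1,1]$ with mean $r_h(z)$ and a next state drawn from $P_h(\cdot\mid z)$. Write $P_hV(z)=\int V\,dP_h(\cdot\mid z)$. Let $Q_h^\star$ be the optimal action values and $V^\star$ the optimal expected return. The regret $R(T)$ is $TV^\star$ minus the expected total reward.

Each pair is represented by a known point of a set $\mathcal Z$, with which we identify it. The agent knows a class $\mathcal F$ of real functions on $\mathcal Z$. All functions, including the outputs of regression, are assumed measurable.

**Assumption 1.** The class $\mathcal F$ is convex and $\mathcal F=-\mathcal F$. On state-action pairs, each $r_h$ agrees with a member of $\mathcal F$. So does $P_hV$, for every $h<H$ and $V:\mathcal X\to[-1,1]$.

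Let $C$ be a known number for which there exist distributions $\mu_h$ such that, under every policy, the law of $x_h$ is at most $C\mu_h$. This imposes no restriction, because comparison with uniformly random actions shows that $C=A^{H-1}$ is always valid. Define
$$\iota=\lceil\ln(A^2T)\rceil,\qquad L=\lceil\log_2(CAT^5)\rceil .$$
We can thus always take $L=O(H\iota)$.

**Definition 1.** An *interval method* maps data $(z_i,Y_i)_{i\le n}$, with $Y_i\in[-1,1]$, to a prediction $\hat f(\cdot)$ and a width $w(\cdot)\ge0$. The width may depend only on $z_1,\dots,z_n$. The method has *rate* $\varepsilon$ if the following hold whenever the data are i.i.d. and $\mathbf E[Y_i\mid z_i]=f(z_i)$ for some $f\in\mathcal F$.

1. For each fixed $z$ with $|f(z)|\le1$, we have $\mathbf P(|\hat f(z)-f(z)|>w(z))\le2^{-L}$.
2. If $z_0$ is an independent copy of $z_1$, then $\mathbf E\,w(z_0)\le\varepsilon(n)$.

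### 3.1 The sampling distribution

Set
$$\eta=\frac1{4(H+1)\iota},\qquad D=8(H+1)\iota^2,\qquad U=(H+1)D+1,\qquad m=\frac HU .$$
Let $Z^\circ$ be the integer-valued random variable with
$$\mathbf P(Z^\circ\ge j)=\exp(-e^{\eta j-\iota}),\qquad j\in\mathbb Z .$$
This is a reflected, discretized Gumbel variable. Let $Z$ be $Z^\circ$ clipped to $\{0,\dots,D\}$.

During an episode, the agent carries an integer *optimism level*
$$u_h\in\mathcal U_h=\{(H-h)D+1,\dots,U\}.$$
An *index* is a family of functions $I_h(x,a,v)$, defined for $v\in\mathcal U_h$. Its *policy* starts at $u_0=U-Z$. At step $h$, it draws a fresh independent copy $Z_a$ of $Z$ for every action and sets
$$a_h=\arg\max_a I_h(x_h,a,u_{h-1}-Z_a),\qquad u_h=u_{h-1}-Z_{a_h}. \tag{1}$$
Ties are broken by a fixed order of the actions.

### 3.2 Computing the indices

We represent uncertainty by an *exit probability* $p_h(z)$. For planning, the agent pretends that with probability $p_h(z)$ the episode ends at $z$ and pays the prize
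$$y_h(v)=H-h+1+mv .$$

Initially $p_h\equiv1$. Phase $k=1,2,\dots$ has batch size $n_k=\lceil(1+\frac1{10U})^{k-1}\rceil$ and consists of two parts. The algorithm stops after $T$ episodes.

**Plan.** Set $\widehat Q_{H+1}=0$. For $h=H,\dots,1$:

1. For every $j<k$, run the earlier policy $\pi_j$ for $L$ fresh batches of $n_j$ episodes each.
2. For every batch and every $v\in\mathcal U_h$, apply the interval method to the points $(x_h,a_h)$ with labels
$$\frac1{3H}\Big(R_h+\max_a\widehat Q_{h+1}(x_{h+1},a,v-Z_a)\Big),$$
drawing fresh variables $Z_a$ for each label.
3. Let $\hat f_h(z,v)$ be $3H$ times the prediction of the batch with the smallest width at $z$, clipped to $[-(H-h+1),\,y_h(v)]$. In phase 1, let it be $0$. Define
$$\widehat Q_h(z,v)=p_h(z)\,y_h(v)+(1-p_h(z))\,\hat f_h(z,v). \tag{2}$$

Let $\pi_k$ be the policy of the index $\widehat Q$.

**Calibrate.** Run $\pi_k$ for $L$ batches of $n_k$ episodes each. Let $w_{h,\ell}$ be the width computed from the step-$h$ pairs of batch $\ell$. Update
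$$p_h(z)\leftarrow\min\Big\{p_h(z),\ 3U\max_{\ell\le L}w_{h,\ell}(z)\Big\}. \tag{3}$$

These functions are stored through their data and are evaluated only at visited states.

### 3.3 Algorithmic decisions

**Independent multipliers.** For $H=1$, the index (2) is an estimate plus a random multiple of a width. This is the uncoupled form of RandUCB, with noise as in Boltzmann–Gumbel exploration (Cesa-Bianchi et al., 2017). We use the noise for stability, as is done in perturbed-leader methods (Kalai and Vempala, 2005) and differential privacy (Dwork and Roth, 2014).

**Carrying the level forward.** The draw $Z_a$ changes the prize at all later steps. Each action is therefore perturbed in proportion to the uncertainty it leads to, which makes the stability lemma independent of the scale of that uncertainty.

**Exits.** Exits keep all values bounded while preserving a linear dependence on the prize. They are a soft form of the absorbing state of R-max (Brafman and Tennenholtz, 2002) and resemble the contracted features of Cassel and Rosenberg (2024).

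**Replay.** Rerunning old policies ensures that every regression sees i.i.d. data and a target fixed in advance.

### 3.4 Regret of RandUCB-VI

Throughout, $O(\cdot)$ hides only absolute constants.

**Theorem 1 (Regret for a general interval method).** Suppose Assumption 1 holds and the interval method has rate $\varepsilon$. Let $\Gamma_T=\max_{1\le n<T}\sqrt{nT}\,\varepsilon(n)$. Then RandUCB-VI uses $O(H^2\iota^3)$ distinct policies, and
$$R(T)=O\big(H^{13/2}\,\iota^5L^{3/2}\,(1+\Gamma_T)\big).$$

If $\sqrt n\,\varepsilon(n)$ is nondecreasing, as it is for the usual parametric and nonparametric rates, then $\Gamma_T\le T\varepsilon(T)$. The regret per episode then has the same rate as the average width after $T$ i.i.d. samples. The proof is in Appendices A and B.

## 4 Kernel and Linear MDPs

Let $\phi$ map $\mathcal Z$ into the unit ball of a Hilbert space, and let
$$\mathcal F=\{\langle\theta,\phi(\cdot)\rangle:\|\theta\|\le B\}.$$
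Assumption 1 then describes a kernel MDP. For example, it holds for a suitable $B$ when $\mathcal X$ has finite volume and the rewards and transition densities $P_h(x'\mid\cdot)$ have bounded RKHS norm.

Let $G$ range over the Gram matrices of at most $T$ points, and define
$$d_T=\sup_G\operatorname{tr}\big(G(G+B^{-2}\mathrm{Id})^{-1}\big),\qquad \gamma_T=\sup_G\tfrac12\ln\det(\mathrm{Id}+B^2G).$$
Since $s/(1+s)\le\ln(1+s)$, we have $d_T\le2\gamma_T$.

### 4.1 Instantiating RandUCB-VI

Let $M=B^{-2}\mathrm{Id}+\sum_i\phi(z_i)\phi(z_i)^{\mathsf T}$ and $\sigma(z;z_{1:n})=\|\phi(z)\|_{M^{-1}}$. We use kernel ridge regression, with the prediction clipped to $[-1,1]$:
$$\hat f(z)=\sum_i\lambda_iY_i,\qquad\lambda_i=\langle\phi(z),M^{-1}\phi(z_i)\rangle,\qquad w(z)=3\sqrt L\min\{1,\sigma(z;z_{1:n})\}.$$
Labels are stored as numbers, so evaluating an index involves no recursion. The algorithm uses $\mathrm{poly}(T,H,A)$ arithmetic operations and kernel evaluations.

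### 4.2 Regret of RandUCB-VI for kernel MDPs

**Theorem 2.** For every kernel, RandUCB-VI satisfies
$$R(T)=O\big(H^{13/2}\iota^5L^2\,(1+\sqrt{d_TT})\big).$$
Conversely, for every kernel and every learner, the worst-case regret over instances with $H=1$ and at most $T$ actions is at least
$$\frac1{12}\sqrt{\frac{d_TT}{\ln(eT)}}-\sqrt T .$$

*Proof of the upper bound.* Condition on $z_{1:n}$ and write $\sigma=\sigma(z;z_{1:n})$. The bias is $B^{-2}|\langle\phi(z),M^{-1}\theta\rangle|\le\sigma$, and $\|\lambda\|_2\le\sigma$. By Hoeffding's inequality, the noise exceeds $2\sqrt L\,\sigma$ in absolute value with probability at most $2e^{-2L}\le2^{-L}$. If $\sigma>1$, clipping bounds the error by $2$. This proves the first condition of Definition 1.

For the second, the Sherman–Morrison formula gives
$$\min\{1,\sigma^2(z_0;z_{1:n})\}\le2\sigma^2(z_0;z_{0:n}).$$
For $n<T$, the $n+1$ exchangeable variables $\sigma^2(z_i;z_{0:n})$ sum to at most $d_T$. We may therefore take $\varepsilon(n)=3\sqrt{2Ld_T/(n+1)}$ for these $n$. Then $\Gamma_T\le3\sqrt{2Ld_TT}$, and Theorem 1 applies. ∎

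The lower bound follows from a more general argument, given in Section 5.3.

If $\gamma_T=\widetilde O(T^\beta)$, the regret is $\widetilde O(\mathrm{poly}(H)\,T^{(1+\beta)/2})$, which is sublinear for every $\beta<1$. Continuous actions in $[0,1]^q$ are also covered when $\mathcal F$ is uniformly Hölder in the action, because a grid with $\ln A$ of order $q\ln(HT)$ suffices.

For linear MDPs, $d_T\le d$ for every $B$, and we can take $C=2d$. To see the latter, choose pairs $z_i$ whose features form a basis of the feature span with at least half the largest possible volume. Cramer's rule then gives $P_h(\cdot\mid z)\le2\sum_iP_h(\cdot\mid z_i)$. The regret is thus $\widetilde O(H^{13/2}\sqrt{dT})$ for all $T$. In particular, the policy of a uniformly random episode is $\epsilon$-optimal in expectation after $\widetilde O(H^{13}d/\epsilon^2)$ episodes, which is linear in the dimension.

Some restriction on the initial states is necessary. If an adaptive adversary chooses them, the optimal regret with polynomially many actions is $d^{3/4}\sqrt T$ up to logarithms, already for $H=1$ (Jin, 2026).

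## 5 General Convex Classes

Now let $\mathcal F$ be any symmetric convex class. Examples include Hölder, Besov and bounded-variation balls, $\ell_p$-bounded linear functions, and two-layer neural networks of arbitrary width with bounded path norm. Define
$$\omega(z;z_{1:n})=\sup\Big\{f(z):f\in\mathcal F,\ \sum_{i=1}^n f(z_i)^2\le1\Big\}.$$
The *total width* of $\mathcal F$ is
$$W_T=\sup_{n\le T}\ \sup_{z_1,\dots,z_n}\ \sum_{i=1}^n\omega(z_i;z_{1:n}).$$
For a linear space of functions, the summands are the square roots of the leverage scores. Like the star number (Foster et al., 2021), and unlike the eluder dimension, $W_T$ compares each point with all the others.

### 5.1 Instantiating RandUCB-VI

We use the linear estimators of optimal recovery (Donoho, 1994). The fact we need has a short proof.

**Lemma 1.** If $\omega=\omega(z;z_{1:n})$ is finite, there is $\lambda\in\mathbb R^n$ with
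$$\|\lambda\|_2+\sup_{f\in\mathcal F}\Big|f(z)-\sum_i\lambda_if(z_i)\Big|\le\omega .$$

*Proof.* Write $\mathbf f=(f(z_i))_{i\le n}$. The function
$$\psi(s)=\sup\{f(z):f\in\mathcal F,\ \|\mathbf f-s\|_2\le1\}$$
is concave. It is nonnegative on the unit ball and at most $(1+\|s\|_2)\omega$ everywhere. It therefore has a supergradient $\lambda$ at $0$. For $f\in\mathcal F$ and $\|s\|_2\le1$,
$$f(z)\le\psi(\mathbf f+s)\le\omega+\langle\lambda,\mathbf f\rangle+\langle\lambda,s\rangle .$$
Minimize over $s$ and apply the result to both $f$ and $-f$. ∎

If $\omega\le1$, we predict $\sum_i\lambda_iY_i$, and otherwise we predict $0$. The width is $w(z)=2\sqrt L\min\{1,\omega\}$. Finding $\lambda$ is a convex program whose cost depends on how $\mathcal F$ is presented.

### 5.2 Regret of RandUCB-VI for convex classes

**Theorem 3 (Minimax regret).** For every symmetric convex class $\mathcal F$, under Assumption 1, RandUCB-VI satisfies
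$$R(T)=O\big(H^{13/2}\iota^5L^2\,(1+W_T)\big).$$
Conversely, every learner has worst-case regret at least $W_T/24-\sqrt T$ over instances with $H=1$ and at most $T$ actions.

The subtracted term does not affect the rate. If $\mathcal F$ contains a nonconstant function, the usual two-armed argument forces regret of order $\sqrt T$, with a constant depending on $\mathcal F$. If $1\in\mathcal F$, adding an absorbing state with zero reward extends the lower bound to every $H$. For such classes, with $H$ fixed and $T\le A\le\mathrm{poly}(T)$, the minimax regret is $\widetilde\Theta(W_T)$. Thus RL has the same minimax rate as the bandit problem for the same class.

*Proof of the upper bound.* Lemma 1 and Hoeffding's inequality give the first condition of Definition 1.

For the second, take any $f$ that is feasible for $z_{1:n}$. Shrink it if necessary so that $|f(z_0)|\le1$, and divide it by $\sqrt2$. The result is feasible for $z_{0:n}$, so
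$$\min\{1,\omega(z_0;z_{1:n})\}\le\sqrt2\,\omega(z_0;z_{0:n}).$$
By exchangeability, we may take $\varepsilon(n)=2\sqrt{2L}\,W_{n+1}/(n+1)$.

Let $N\le T$ and $c=\lfloor T/N\rfloor\ge T/(2N)$. Repeating every point $c$ times and dividing each function by $\sqrt c$ shows that $W_T\ge\sqrt c\,W_N$. Hence $\Gamma_T\le4\sqrt L\,W_T$, and Theorem 1 applies. ∎

### 5.3 Proof of the lower bounds

Fix $z_1,\dots,z_n$ with $n\le T$, ordered so that the numbers $t_i=\omega(z_i;z_{1:n})$ are nonincreasing. We show that, for every $k\le n$, the worst-case regret of any learner is at least
$$\tfrac1{12}\,t_k\sqrt{kT}-\sqrt T. \tag{4}$$

We may assume $t_k>0$. Fix $0<t<t_k$. For each $i\le k$, choose $f_i\in\mathcal F$ with $f_i(z_i)=t$ and $\sum_jf_i(z_j)^2\le1$. Since $\sum_{i,j\le k}f_i(z_j)^2\le k$, the set
$$\mathcal A=\Big\{j\le k:\sum_{i\le k}f_i(z_j)^2\le2\Big\}$$
has at least $k/2$ elements.

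Consider the bandit with arms $\mathcal A$, where arm $j$ is represented by $z_j$ and rewards are $\pm1$. Under $\mathbf P_0$, all means are zero. Under $\mathbf P_i$, for $i\in\mathcal A$, arm $j$ has mean $\beta f_i(z_j)$, where $\beta=\sqrt{k/(32T)}$. All these instances satisfy Assumption 1.

Let $a_s$ be the arm played in episode $s$, and put $S_i=\beta^2\sum_{s\le T}f_i(z_{a_s})^2$. The average of $S_i$ over $i\in\mathcal A$ is always at most $4\beta^2T/k=1/8$. Choose $i\in\mathcal A$ with $\mathbf E_0S_i\le1/8$.

The KL divergence from a fair sign to a sign with mean $\mu$ is $-\frac12\ln(1-\mu^2)$, which is at most $\mu^2$ for $|\mu|\le1/2$. The chain rule gives $\mathrm{KL}(\mathbf P_0\|\mathbf P_i)\le1/8$. By the inequalities of Markov and Pinsker,
$$\mathbf P_i(S_i\le1/2)\ge\tfrac34-\tfrac14=\tfrac12 .$$
On this event, the means of the played arms sum to at most $\sqrt{T/2}$, by Cauchy–Schwarz. Arm $i$ has mean $\beta t$, and gaps are nonnegative. The regret under $\mathbf P_i$ is therefore at least $\frac12(\beta tT-\sqrt{T/2})$. Letting $t\uparrow t_k$ proves (4).

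For Theorem 3, use $\sum_it_i\le2\sqrt T\max_kt_k\sqrt k$ and take the supremum over the points.

For Theorem 2, write $\sigma_i=\sigma(z_i;z_{1:n})$. If $\sigma_i>0$, the vector $\theta=M^{-1}\phi(z_i)/\sigma_i$ has $\|\theta\|_M=1$. It is therefore feasible, which gives $t_i\ge\sigma_i$. Consequently,
$$\ln(eT)\max_kkt_k^2\ge\sum_it_i^2\ge\sum_i\sigma_i^2 .$$
The supremum of the last sum is $d_T$, and (4) finishes the proof. ∎

## 6 Conclusion

Randomized confidence multipliers let an agent explore with intervals designed for i.i.d. data. This gives the minimax rate in $T$ for every kernel, and for every symmetric convex class that contains the rewards and Bellman backups.

We have not obtained the optimal dependence on $H$, and the logarithmic factors are large. We report no experiments and make no claim about practical performance. The lower bounds use up to $T$ actions, so some classes may admit faster rates when the number of actions is bounded.

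## A A Regret Bound for a General Interval Method

This appendix proves Theorem 1. Note that $U=O(H^2\iota^2)$ and $m\le1$.

Let $K$ be the phase that contains episode $T$. The schedule is deterministic, so $K$ is too. In the analysis, we let this phase run to completion. Put $\alpha_k=(1+\frac1{10U})^{k-1}$ for $k\ge0$, so that $\alpha_k\le n_k\le2\alpha_k$ for $k\ge1$.

We have $n_K<T$. This is clear for $K=1$, and otherwise $n_K\le2n_{K-1}\le Ln_{K-1}<T$. It follows that
$$K\le1+20U\ln T,\qquad\sum_{k\le K}n_k\le2T. \tag{5}$$
This bounds the number of policies.

If $T<U^2HL$, the regret bound follows from $R(T)\le2HT$. Assume from now on that $T\ge U^2HL$. Then
$$\alpha_K\le\frac{eT}{U^2HL}. \tag{6}$$
Indeed, if $K\le10U+1$, then $\alpha_K\le e$. Otherwise there are at least $U^2$ pairs $(j,k)$ with $K-10U\le j<k<K$. Each accounts for $HLn_j\ge HL\alpha_K/e$ episodes in a completed phase.

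### A.1 Removing failed intervals

Define
$$\widehat V_h(x,u)=\mathbf E\max_a\widehat Q_h(x,a,u-Z_a),\qquad f_h(z,v)=r_h(z)+[P_h\widehat V_{h+1}(\cdot,v)](z),$$
where the expectation is over the variables $Z_a$ only. Backward induction shows that $\widehat Q_h(z,v)$ and $f_h(z,v)$ lie in $[-(H-h+1),y_h(v)]\subseteq[-2H,2H]$.

The labels therefore lie in $[-1,1]$. Given the past, each batch is i.i.d. with regression function $f_h(\cdot,v)/(3H)$. By Assumption 1, this function agrees with a member of $\mathcal F$.

The *ideal algorithm* is RandUCB-VI with one change. Before forming (2), it replaces $\hat f_h(z,v)$ by $f_h(z,v)$ wherever the following inequality fails:
$$(1-p_h(z))\,|\hat f_h(z,v)-f_h(z,v)|\le m\,p_h(z). \tag{7}$$
The ideal algorithm satisfies (7) everywhere, and the preceding observations apply to it as well.

**Lemma 2.** The regrets of the real and ideal algorithms differ by at most $2H$.

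*Proof.* Consider the ideal run. Fix a phase $k$, a step $h$ and a pair $z$, and define two events.

- Some interval computed at step $h$ of phase $k$ fails at $z$. This has probability at most $KLU\,2^{-L}$.
- For some $j<k$, all $L$ replay widths of $\pi_j$ at $z$ strictly exceed all $L$ of its calibration widths at $z$. Given $\pi_j$, these $2L$ widths are i.i.d. This event therefore has probability at most $K\binom{2L}L^{-1}\le K2^{-L}$.

Suppose neither event occurs. If $p_h(z)=1$, then (7) is trivial. Otherwise, by (3), the smallest replay width at $z$ is at most $p_h(z)/(3U)$. The error at every level is then at most $3H\cdot p_h(z)/(3U)=mp_h(z)$, so no replacement is made at $z$.

Let $\mathcal B_{k,h}$ be the set of states at which some replacement is made. By Fubini's theorem,
$$\mathbf E\,\mu_h(\mathcal B_{k,h})\le AK(LU+1)2^{-L}.$$
Given the past, any later episode visits this set at step $h$ with probability at most $C\mu_h(\mathcal B_{k,h})$. The probability of any such visit during the first $T$ episodes is at most
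$$CTKH\cdot AK(LU+1)2^{-L}\le CAT^42^{-L}\le1/T,$$
where we used $K\le T$ and $H(LU+1)\le T$.

The function $\widehat Q_h$ of phase $k$ is evaluated only at step-$h$ states visited after its construction. If both algorithms use the same randomness, they therefore coincide unless such a visit occurs. Their total rewards never differ by more than $2HT$, which proves the lemma. ∎

### A.2 Progress in one phase

From here on, we analyze the ideal algorithm. For exit probabilities $p$ and all integers $u,v$, define the exact recursion
$$\begin{aligned}
Q^p_h(z,v)&=p_h(z)\,y_h(v)+(1-p_h(z))\big(r_h(z)+[P_hV^p_{h+1}(\cdot,v)](z)\big),\\
V^p_h(x,u)&=\mathbf E\max_aQ^p_h(x,a,u-Z_a),\qquad V^p_{H+1}=0 .
\end{aligned}$$
These functions are nondecreasing in the level. For $v\ge(H-h)D$ and $p'\le p$, we also have
$$r_h+P_hV^p_{h+1}(\cdot,v)\le y_h(v),\qquad Q^\star_h\le Q^{p'}_h(\cdot,v)\le Q^p_h(\cdot,v). \tag{8}$$
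The first inequality follows by backward induction from $V^p_{H+1}=0\le y_{H+1}(v)$ for $v\ge0$. It shows that raising an exit probability cannot lower a value. The second then follows by backward induction, since $p\equiv0$ gives $Q^\star$.

Let $p$ be the exit probabilities at the start of phase $k$. With expectations over $x_1$ and $u_0$ only, define
$$X_k=\mathbf E\,V_1^p(x_1,u_0)-V^\star,\qquad\Delta_k=\mathbf E\big[V_1^p(x_1,u_0)-V^p_1(x_1,u_0-1)\big].$$
Thus $X_k\in[0,3H]$ is the excess optimism, and $\Delta_k\ge0$ is the value of one level of optimism. Write $\mathrm{Val}(\pi)$ for the true expected return of a policy $\pi$.

**Lemma 3.** Let $e_k=9H^2L\,\varepsilon(n_k)+15H/T$. In every phase:

- (a) $X_k\le5U\Delta_k$;
- (b) $V^\star-\mathrm{Val}(\pi_k)\le12U\Delta_k+60H^2/T$;
- (c) $\mathbf EX_{k+1}\le\mathbf E[X_k-\Delta_k]+e_k$.

We first derive the theorem from this lemma.

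*Proof of Theorem 1.* By (a), $(\alpha_k-\alpha_{k-1})X_k\le\alpha_k\Delta_k/2$. Multiplying (c) by $\alpha_k$ therefore gives
$$\tfrac12\alpha_k\mathbf E\Delta_k\le\alpha_{k-1}\mathbf EX_k-\alpha_k\mathbf EX_{k+1}+\alpha_ke_k .$$
Summing over $k$ yields
$$\sum_{k\le K}\alpha_k\mathbf E\Delta_k\le6H+2\sum_{k\le K}n_ke_k .$$
Policy $\pi_k$ is played at most $KHLn_k$ times, and its suboptimality is nonnegative. By (b) and (5), the ideal regret is at most
$$KHL\sum_{k\le K}n_k\,\mathbf E[V^\star-\mathrm{Val}(\pi_k)]=O\Big(KHLU\Big(H+H^2L\sum_{k\le K}n_k\varepsilon(n_k)\Big)\Big).$$
The definition of $\Gamma_T$, a geometric sum and (6) give
$$\sum_{k\le K}n_k\varepsilon(n_k)\le\frac{\Gamma_T}{\sqrt T}\sum_{k\le K}\sqrt{2\alpha_k}=O\Big(\frac{\Gamma_TU\sqrt{\alpha_K}}{\sqrt T}\Big)=O\Big(\frac{\Gamma_T}{\sqrt{HL}}\Big).$$
Since $K=O(U\iota)$, the ideal regret is $O(U^2\iota H^{5/2}L^{3/2}(1+\Gamma_T))$. Substituting $U=O(H^2\iota^2)$ and applying Lemma 2 completes the proof. ∎

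### A.3 Proof of Lemma 3

Call an index $I$ *admissible for $p$* if, for all $h$, $z$ and $v\in\mathcal U_h$,
$$Q^p_h(z,v-1)\le I_h(z,v)\le Q^p_h(z,v+1).$$
Let $\mathbf E^I$ denote expectation over one episode of its policy (1). We use the following stability lemma, which is proved in Appendix B.

**Lemma 4 (Stability).** Let $I$ and $J$ be admissible for the same $p$. For every function $\Phi\in[0,1]$ of the state-action trajectory,
$$\mathbf E^I\Phi\le3\,\mathbf E^J\Phi+15H/T .$$

Let $p$ and $p'\le p$ be the exit probabilities before and after phase $k$. By (2) and (7),
$$p_hy_h(v-1)+(1-p_h)f_h(\cdot,v)\ \le\ \widehat Q_h(\cdot,v)\ \le\ p_hy_h(v+1)+(1-p_h)f_h(\cdot,v). \tag{9}$$
Backward induction shows that $\widehat Q$ is admissible for $p$. By (8) and monotonicity in the level, so are
$$Q^-_h(z,v)=Q^p_h(z,v-1),\qquad\widetilde Q_h(z,v)=\max\{Q_h^{p'}(z,v),\,Q^p_h(z,v-1)\}.$$

For any index $I$, consider the following experiment. Run its policy for a full episode, and then mark each step $h$ independently with probability $p_h(x_h,a_h)$. The probability of at least one mark is
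$$\chi(I,p)=\mathbf E^I\Big[1-\prod_h\big(1-p_h(x_h,a_h)\big)\Big].$$
For $s\in\{-1,0,1\}$, let $\mathrm{Pay}_s(I)$ be the expectation of the following payoff. If the first mark is at step $h$, the payoff is the reward collected before step $h$ plus $y_h(u_h+s)$. If there is no mark, it is the total reward.

A mark raises the payoff above the total reward by at most $3H+m\le4H$. Identifying $I$ with its policy, we obtain
$$\mathrm{Pay}_s(I)\le\mathrm{Val}(I)+4H\chi(I,p),\qquad\mathrm{Pay}_0(I)=\mathrm{Pay}_{-1}(I)+m\chi(I,p). \tag{10}$$
Unrolling the exact recursion along the policy of $Q^-$ gives
$$\mathbf EV_1^p(x_1,u_0-1)=\mathrm{Pay}_{-1}(Q^-),\qquad\mathbf EV^p_1(x_1,u_0)\ge\mathrm{Pay}_0(Q^-). \tag{11}$$
The equality holds because this policy attains every maximum in the recursion with the level lowered by one. The inequality holds because a maximum is at least the value of the chosen action.

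**Part (a).** Equations (10) and (11), together with $\mathrm{Val}(Q^-)\le V^\star$, imply
$$\Delta_k\ge m\,\chi(Q^-,p),\qquad X_k-\Delta_k\le4H\chi(Q^-,p).$$
Since $H/m=U$, we get $X_k\le(1+4U)\Delta_k\le5U\Delta_k$.

**Part (b).** Admissibility and (8) give $\widehat Q\ge Q^\star$. Unrolling the upper bound in (9) along $\pi_k$, we find
$$V^\star\le\mathbf E\widehat V_1(x_1,u_0)\le\mathrm{Pay}_1(\widehat Q)\le\mathrm{Val}(\pi_k)+4H\chi(\widehat Q,p).$$
By Lemma 4,
$$\chi(\widehat Q,p)\le3\chi(Q^-,p)+15H/T\le3\Delta_k/m+15H/T .$$
Combining the two displays proves (b).

**Part (c).** For $u\in\mathcal U_{h-1}$, let
$$N_h(x,u)=\mathbf E\max_a\widetilde Q_h(x,a,u-Z_a)-V^p_h(x,u-1),\qquad N_{H+1}=0 .$$
By the definition of $\widetilde Q$, this is nonnegative and at least $V_h^{p'}(x,u)-V_h^p(x,u-1)$.

Fix $v\in\mathcal U_h$. By (8), replacing $p_h$ by $p'_h$ in a single step lowers the value:
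$$Q^p_h(\cdot,v-1)\ge p'_h\,y_h(v-1)+(1-p'_h)\big(r_h+P_hV^p_{h+1}(\cdot,v-1)\big).$$
Subtract this from the recursion for $Q_h^{p'}(\cdot,v)$ and take positive parts. This gives
$$\widetilde Q_h(\cdot,v)-Q^p_h(\cdot,v-1)\le m\,p'_h+(1-p'_h)\,P_hN_{h+1}(\cdot,v).$$
A difference of two maxima is at most the difference at the maximizer of the first. We can therefore unroll this inequality along the policy of $\widetilde Q$, and then apply Lemma 4:
$$X_{k+1}-(X_k-\Delta_k)\le\mathbf EN_1(x_1,u_0)\le m\,\chi(\widetilde Q,p')\le3m\,\chi(\widehat Q,p')+15H/T .$$
Lemma 4 holds for every realization of the data, so the dependence of $p'$ and $\widetilde Q$ on the data is harmless.

Finally, the calibration batches are drawn from $\pi_k$, which is the policy of $\widehat Q$. By (3), $p'_h\le3U\sum_\ell w_{h,\ell}$. The second condition of Definition 1 gives
$$\mathbf E\,\chi(\widehat Q,p')\le3UHL\,\varepsilon(n_k).$$
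Since $mU=H$, part (c) follows. ∎

## B Stability of Randomized Index Policies

This appendix proves Lemma 4. We compare the policy of $I$ with the policy of $J$ started two levels higher. The randomness of the initial level then removes this offset.

Put $\delta=e^{-\iota}\le1/(A^2T)$ and $\rho=e^{4\eta\iota}=e^{1/(H+1)}$.

### B.1 A property of the sampling distribution

Let $S(j)=\mathbf P(Z\ge j)$ and $S^\circ(j)=\mathbf P(Z^\circ\ge j)$, extended to $j=\pm\infty$. Since $\eta D=2\iota$, each of the events $Z^\circ<0$ and $Z^\circ>D$ has probability at most $\delta$. In particular, $|S-S^\circ|\le\delta$.

By definition,
$$S^\circ(j-4)=S^\circ(j)^{e^{-4\eta}}\le S^\circ(j)^{1-4\eta}.$$
Moreover, $s^{1-4\eta}\le\rho(s+\delta)$ for all $s\in[0,1]$, as one sees by treating $s\ge\delta$ and $s<\delta$ separately. Take any $A-1$ thresholds $t_b\in\mathbb Z\cup\{\pm\infty\}$ and apply this with $s=\prod_bS^\circ(t_b)$. Passing between $S$ and $S^\circ$ changes each product by at most $(A-1)\delta$, so
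$$\prod_bS(t_b-4)\le\rho\Big(\prod_bS(t_b)+2A\delta\Big). \tag{12}$$

### B.2 One step

Fix a step $h$, a state $x$ and a level $u$ with $u,u+2\in\mathcal U_{h-1}$. Abbreviate $q_a(v)=Q_h^p(x,a,v)$, and define $I_a$ and $J_a$ likewise.

Let $\nu_I(a,j)$ be the probability that $I$, entering at level $u$, selects action $a$ with $Z_a=j$. Let $\nu_J(a,j)$ be the same probability for $J$ entering at level $u+2$.

Fix $(a,j)$. For $b\ne a$, let $\prec_b$ mean $<$ if $b$ wins ties against $a$, and $\le$ otherwise. Since $q_b$ is nondecreasing, there is a threshold $t_b\in\mathbb Z\cup\{\pm\infty\}$ with
$$\{i\in\mathbb Z:q_b(u+3-i)\prec_bq_a(u+1-j)\}=\{i\in\mathbb Z:i\ge t_b\}.$$

Suppose $Z_a=j$ and $a$ beats $b$ under $I$. Admissibility gives
$$q_b(u-Z_b-1)\le I_b(u-Z_b)\prec_bI_a(u-j)\le q_a(u+1-j),$$
so $Z_b\ge t_b-4$. Conversely, if $Z_a=j$ and $Z_b\ge t_b$, then
$$J_b(u+2-Z_b)\le q_b(u+3-Z_b)\prec_bq_a(u+1-j)\le J_a(u+2-j),$$
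so $a$ beats $b$ under $J$. The draws are independent across actions, and (12) yields
$$\nu_I(a,j)\le\rho\big(\nu_J(a,j)+2A\delta\,\mathbf P(Z=j)\big). \tag{13}$$
The additive terms inside the parentheses sum over $(a,j)$ to $2A^2\delta\le2/T$.

### B.3 The whole trajectory

Let $g_h^I(\tau,u)$ be the expectation of $\Phi$ when the policy of $I$ continues from the history $\tau=(x_1,a_1,\dots,x_h)$ with incoming level $u$. Define $g_h^J$ similarly. After the last action, both functions equal $\Phi$.

Given the same outcome $(a,j)$, the two policies have the same next-state law, and their levels remain two apart. Backward induction with (13) therefore gives
$$g_h^I(\tau,u)\le\rho^{H-h+1}\Big(g_h^J(\tau,u+2)+\frac{2(H-h+1)}T\Big) \tag{14}$$
whenever $u,u+2\in\mathcal U_{h-1}$.

It remains to remove the offset. Put $g(j)=\mathbf E_{x_1}\,g_1^J(x_1,U-j)$ for $0\le j\le D$, and $g(j)=0$ otherwise. Then $\mathbf Eg(Z^\circ)\le\mathbf Eg(Z)=\mathbf E^J\Phi$. Rescaling the variable in
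$$\mathbf P(Z^\circ=j)=\int_{\delta e^{\eta j}}^{\delta e^{\eta(j+1)}}e^{-s}\,ds$$
shows that $\mathbf P(Z^\circ=j+2)\le e^{2\eta}\,\mathbf P(Z^\circ=j)\le\rho\,\mathbf P(Z^\circ=j)$. Hence
$$\mathbf Eg(Z-2)\le\mathbf Eg(Z^\circ-2)+2\delta\le\rho\,\mathbf E^J\Phi+2\delta .$$
Also, $\mathbf P(Z\le1)\le\delta e^{2\eta}\le\rho\delta$. Applying (14) with $h=1$ whenever the initial draw is at least $2$, we conclude that
$$\mathbf E^I\Phi\le\rho\delta+\rho^H\Big(\rho\,\mathbf E^J\Phi+2\delta+\frac{2H}T\Big)\le e\Big(\mathbf E^J\Phi+\frac{2H+3}T\Big)\le3\,\mathbf E^J\Phi+\frac{15H}T .$$
∎
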